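\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Yb}{\bar{Y}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Rloc}{\mathcal{R}^{\mathrm{loc}}_*}
\newcommand{\Ploc}{\mathcal{P}_{\mathrm{loc}}}
\newcommand{\Normal}{\mathrm{N}}
\newcommand{\MES}{M_{\mathrm{ES}}}
\newcommand{\Ueff}{\widehat{U}^{\mathrm{eff}}}
\newcommand{\deff}{\delta^{\mathrm{eff}}}
\newcommand{\Hnb}{\mathcal{B}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Ranking Treatment Saturations:\\ A Short Proof of Near-Minimaxity}
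\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the empirical success ranking of treatment saturations is nearly minimax. Han, Owusu and Shin
(2026) showed that ranking efficient welfare estimates comes within a factor of 1.42 of the local asymptotic minimax
regret. Their lower bound passes through local asymptotic normality, the asymptotic representation theorem and a Bayes
calculation in the limit experiment. We replace these three steps by one integration by parts in the actual experiment.
It bounds the regret of every rule in terms of the score, and the constant is then read off from the mean absolute value
of a normal variable. We obtain the whole theorem, with the same assumptions and constants. Both of its bounds rest on
the central limit theorem for bounded independent summands.
\end{abstract}

\section{Introduction}\label{sec:intro}

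When people in a village or a school affect one another, the value of a programme depends on the fraction of them who
receive it. This fraction is called the saturation. Experiments such as the cash-transfer study of \citet{baird2011}
randomize it across clusters. A planner can then sort the candidate saturations by their estimated welfare, which is the
empirical success (ES) ranking.

\citet{han2026} prove that little can be gained by doing anything more elaborate. They charge a ranking the welfare gap
of each pair that it reverses. Near a tie, the worst-case regret of ES on efficient estimates is then less than 1.42
times that of the best rule, however many saturations there are and however the estimates are correlated.

The harder half of their theorem is the lower bound, which must cover every rule. Their proof builds a submodel from
exponential tilts and expands its log likelihood, welfare and Hellinger distance. It moves to a Gaussian limit
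experiment by the asymptotic representation theorem. There it finds the Bayes rule under a Gaussian prior and integrates
its risk. Finally it truncates and discretizes the prior in order to return to the original problem.

Our first result is a finite-sample inequality that makes the limit experiment unnecessary. Apart from a term that no
rule can influence, the loss is the negative inner product of the welfare vector with the vector of ranks. Under a
Gaussian prior, integration by parts relates the mean of this inner product to the mean inner product of the ranks with
the score. The ranks can then be maximized out, which leaves a bound that involves only the prior and the score
(Proposition~\ref{prop:finite}).

Our main result is the proof of the near-minimaxity theorem that follows from it (Theorem~\ref{thm:main}). We perturb the
distribution of a cluster linearly, so that welfare is exactly affine in the perturbation and nothing needs to be
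expanded. The score is a normalized sum of bounded independent terms. So, up to a negligible remainder, is the error of
the welfare estimator. One central limit theorem therefore serves both bounds. We use no result of \citet{han2026}, and
no likelihood expansion, contiguity, limit experiment or posterior distribution.

The argument draws on the literature on treatment choice that starts with \citet{manski2004} and whose local theory is
due to \citet{hirano2009}. The closest work is \citet{han2026}. The theorem is theirs, and so are the direction of the
submodel and the choice of a Gaussian prior proportional to the sampling covariance. Our passage to finite parameter sets
is a version of their equicontinuity argument, and our upper bound is theirs in shortened form. What we contribute is the
route to the lower bound. The equivalence between pairwise ranking losses and losses linear in the ranks is familiar in
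online learning \citep{ailon2013}. For linear stochastic optimization, \citet{yang2026} characterize the global minimax
regret by a Gaussian width up to universal constants.

Deriving local asymptotic bounds from a finite-sample inequality for the score is an established idea in estimation.
\citet{klaassen1989} does so with the spread inequality, and \citet{gill1995} and \citet{gassiat2024} with the van Trees
inequality; \citet{young2026} gives a refinement that covers $L_p$ losses. The identity we use is that of
\citet{stein1981}. Integration by parts against a prior also drives the fingerprinting and score attack bounds of
differential privacy \citep{steinke2017,cai2023}, the first of which concerns selection. We adapt this device to ranking
regret in a way that loses nothing in the constant.

The proofs are collected in the Appendix.

\section{Setting}\label{sec:setting}

We use the model of \citet{han2026}, with the finite set of cluster sizes that their local theorem assumes. Throughout,
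$\|\cdot\|$ is the Euclidean or operator norm and $e_k$ is the $k$-th coordinate vector.

\subsection{Policies and welfare}

The type of a cluster consists of its size $n$, which lies in a finite set $\mathcal N$, and an outcome vector
$Y(z)\in[0,1]^n$ for each treatment vector $z\in\{0,1\}^n$. The dependence on $z$ is arbitrary. There are $K\ge2$ distinct
saturations $\pi_1,\dots,\pi_K\in[0,1]$, and every $n\pi_k$ is an integer. Policy $k$ draws $Z$ from the uniform
distribution $\gamma_k(\cdot\mid n)$ on the vectors with $n\pi_k$ ones. Let $\Yb$ be the average of the entries of $Y(Z)$.
The welfare $U_k$ is the mean of $\Yb$ when a random cluster receives policy $k$, and $U=(U_1,\dots,U_K)'$.

\subsection{The experiment and the sampling model}

\begin{assumption}\label{ass:sampling}
(i) The experiment has $C$ clusters with i.i.d.\ types. (ii) Their arm labels $\mathbf S=(S_1,\dots,S_C)$ are drawn
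independently of the types, uniformly subject to arm $k$ receiving $C_k\ge1$ clusters. (iii) Conditionally on types and
labels, the treatment vectors $Z_i\sim\gamma_{S_i}(\cdot\mid n_i)$ are independent.
\end{assumption}

Cluster $i$ yields the observation $O_i=(S_i,n_i,Z_i,Y_i(Z_i))$. Each $O_i$ is a function of that cluster's own label, type
and treatment. Given $\mathbf S$, the $O_i$ are therefore independent, and those in arm $k$ have a common distribution
\begin{equation}\label{eq:model}
 P_k(n,z,dy)=p_n\,\gamma_k(z\mid n)\,F_{knz}(dy).
\end{equation}
Let $\Ploc$ contain all tuples $P=(P_1,\dots,P_K)$ of this form, with one size distribution $(p_n)$ for all arms and
arbitrary distributions $F_{knz}$ on $[0,1]^n$. Every such tuple comes from a population: the supports of the
$\gamma_k(\cdot\mid n)$ are disjoint, so we can draw each relevant $Y(z)$ from its own $F_{knz}$.

A \emph{group} is a triple $(k,n,z)$ with $\gamma_k(z\mid n)>0$. Write $\mu_k(n,z)$ for the mean of $\Yb$ in the group,
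$m_k(n)=\sum_z\gamma_k(z\mid n)\mu_k(n,z)$ and $m(n)=(m_1(n),\dots,m_K(n))'$. Then
$U_k(P)=\E_{P_k}\Yb=\sum_np_nm_k(n)$.

\subsection{Rankings and the loss}

A ranking $d$ is a strict total order of the arms. For $k<l$ put $d^{kl}=1$ if it places $k$ above $l$, and $d^{kl}=0$
otherwise. Its welfare-weighted Kendall loss at $x\in\R^K$ is
\[
 L(d,x)=\sum_{k<l}\bigl\{d^{kl}(x_l-x_k)_++(1-d^{kl})(x_k-x_l)_+\bigr\}.
\]
A rule $\delta$ selects a ranking from the data, possibly at random, and its regret is $\Reg(\delta,P)=\E_PL(\delta,U(P))$.

Substituting $u_+=(|u|+u)/2$ in each term gives
\begin{equation}\label{eq:linear}
 L(d,x)=\Gamma(x)-r(d)'x,
\end{equation}
where
\[
 \Gamma(x)=\frac12\sum_{k<l}|x_k-x_l|,\qquad r(d)=\sum_{k<l}\Bigl(d^{kl}-\frac12\Bigr)(e_k-e_l).
\]
The vector $r(d)$ lists the centred ranks. The loss is nonnegative and vanishes at the correct order, so
$\Gamma(x)=\max_dr(d)'x$. Put $R=\max_d\|r(d)\|$. Then $\Gamma$ is $R$-Lipschitz and $L(d,\cdot)$ is $2R$-Lipschitz. Both
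are positively homogeneous and unchanged when a multiple of $\1$ is added to $x$.

\section{A finite-sample regret bound}\label{sec:finite}

This section bounds the regret of an arbitrary rule from below in a smooth experiment. Clusters play no part in it.

Suppose that the data have density $\ell_h>0$, $h\in\R^K$, with respect to a fixed probability measure. Suppose also that
$\ell_h$ is continuously differentiable in $h$, and that $\ell_h$ and $\nabla\ell_h$ are bounded over $h$ and the data. For
a positive definite matrix $V$ and a rule $\delta$, define the rescaled score and the risk by
\[
 \xi_h=V\nabla\log\ell_h,\qquad \rho(h)=\E_hL(\delta,h).
\]

\begin{proposition}[Regret and the score]\label{prop:finite}
Let $\tau>0$. Draw $\theta\sim\Normal(0,\tau^2V)$, and then draw the data from $\ell_\theta$. For every rule $\delta$:
\begin{enumerate}
\item[(i)] (Average regret.)
\[
 \E\rho(\theta)\ \ge\ \E\Gamma(\theta)-\frac{\tau^2}{1+\tau^2}\,\E\Gamma(\theta+\xi_\theta).
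\]
\item[(ii)] (Finite sets.) If $\E_h\|\nabla\log\ell_h\|\le M$ for all $h$, then for every nonempty finite $H\subset\R^K$,
\[
 \max_{h\in H}\rho(h)\ \ge\ \E\rho(\theta)-\eta(H),\qquad
 \eta(H)=R\,\E\bigl[(2+M\|\theta\|)\dist(\theta,H)\bigr].
\]
Moreover $\inf_H\eta(H)=0$.
\end{enumerate}
\end{proposition}

The right side of~(i) does not involve the rule. To take limits we thus need only the distribution of the score, and never
the limiting behaviour of a sequence of rules. In Section~\ref{sec:optimality}, $\xi_\theta$ is asymptotically a vector
$G\sim\Normal(0,V)$ independent of $\theta$. Define
\[
 s_{kl}=\{(e_k-e_l)'V(e_k-e_l)\}^{1/2},\qquad Q(V)=\sum_{k<l}s_{kl}.
\]
Since $\E|G_k-G_l|=s_{kl}\sqrt{2/\pi}$, we have $\E\Gamma(G)=Q(V)/\sqrt{2\pi}$. The vectors $\theta$ and $\theta+G$ are
distributed as $\tau G$ and $\sqrt{1+\tau^2}\,G$, so homogeneity gives
\begin{equation}\label{eq:gauss}
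 \E\Gamma(\theta)-\frac{\tau^2}{1+\tau^2}\,\E\Gamma(\theta+G)
 =\frac1{\sqrt{2\pi}}\Bigl(\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}\Bigr)Q(V).
\end{equation}
From now on $\tau^2=(\sqrt5-1)/2$, and $b^*$ denotes the coefficient of $Q(V)$ in~\eqref{eq:gauss}. This is the constant of
\citet{han2026}.

\section{Near-minimax optimality}\label{sec:optimality}

This section applies Proposition~\ref{prop:finite} to the cluster experiment. We describe the local problem, state two
elementary lemmas and then give the theorem.

\subsection{Local asymptotics}

Fix a reference point $P^0\in\Ploc$, and write $\E_k$ for expectation under $P^0_k$.

\begin{assumption}[Local regime]\label{ass:local}
(i) As $C\to\infty$, the menu and $\mathcal N$ stay fixed and $C_k/C\to\alpha_k\in(0,1)$. (ii) Under $P^0$, every
$n\in\mathcal N$ has $p_n>0$, all arms have the same welfare $u_0$, and $w_k=\E_k[\{\Yb-\mu_k(n,Z)\}^2]>0$ for each $k$.
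\end{assumption}

Let $\widehat p_n$ be the fraction of all clusters that have size $n$. Let $\widehat\mu_k(n,z)$ be the sample mean of $\Yb$
in group $(k,n,z)$, or zero if the group is empty. The ES rule $\deff$ sorts the estimates
\begin{equation}\label{eq:Ueff}
 \Ueff_k=\sum_{n,z}\widehat p_n\,\gamma_k(z\mid n)\,\widehat\mu_k(n,z),
\end{equation}
with ties going to the lower index. For an observation $o=(k,n,z,y)$ with average outcome $\bar y$, put
\begin{equation}\label{eq:phi}
 \phi_P(o)=m(n)-U+\frac{\bar y-\mu_k(n,z)}{\alpha_k}\,e_k,
\end{equation}
where $m$, $U$ and $\mu$ are those of $P$. This function is bounded. Write $\phi=\phi_{P^0}$, and define at $P^0$ the
positive definite matrix
\begin{equation}\label{eq:V}
 V=\Cov\{m(n)\}+\diag(w_k/\alpha_k).
\end{equation}

With $d_{\mathrm H}^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$, the local neighbourhoods and the local asymptotic minimax regret
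are
\begin{align*}
 \Hnb_C(b)&=\Bigl\{P\in\Ploc:\sum_k\alpha_k\,d_{\mathrm H}^2(P_k,P_k^0)\le b^2/C\Bigr\},\\
 \Rloc&=\lim_{b\to\infty}\liminf_{C\to\infty}\ \inf_{\delta_C}\ \sup_{P\in\Hnb_C(b)}\sqrt C\,\Reg(\delta_C,P).
\end{align*}
Here $\delta_C$ ranges over all randomized rules that use $O_1,\dots,O_C$.

The first lemma shows that perturbing $P^0$ linearly along $V^{-1}\phi$ moves welfare by exactly the intended amount. Fix
$\varepsilon>0$ so small that $|t'V^{-1}\phi|\le1/2$ for all $t\in[-\varepsilon,\varepsilon]^K$.

\begin{lemma}[A linear submodel]\label{lem:submodel}
Under Assumption~\ref{ass:local}:
\begin{enumerate}
\item[(i)] $\E_k\phi=0$, \ $\sum_k\alpha_k\E_k[\phi\phi']=V$ \ and \ $\E_k[\Yb\phi]=Ve_k$.
\item[(ii)] For $t\in[-\varepsilon,\varepsilon]^K$, the formula $dP^t_k=(1+t'V^{-1}\phi)\,dP_k^0$ defines an element $P^t$
of $\Ploc$, and
\[
 U(P^t)=u_0\1+t,\qquad \sum_k\alpha_k\,d_{\mathrm H}^2(P^t_k,P^0_k)\le t'V^{-1}t.
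\]
\end{enumerate}
\end{lemma}

The second lemma is applied to the score for the lower bound and to the estimator for the upper bound.

\begin{lemma}[Bounded sums]\label{lem:clt}
Under Assumptions~\ref{ass:sampling} and~\ref{ass:local}, fix $b$ and let $P_C\in\Hnb_C(b)$. Let the functions $g_C$ converge
uniformly to $\phi$ and have mean zero under each $P_{C,k}$. Then $C^{-1/2}\sum_ig_C(O_i)\to\Normal(0,V)$ in distribution
under $P_C$.
\end{lemma}

\subsection{The near-minimaxity theorem}

Let $\Phi$ be the standard normal distribution function, $a^*=\max_{u\ge0}u\Phi(-u)$ and
\[
 \MES(V)=\sup_{h\in\R^K}\sum_{k<l}|h_k-h_l|\,\Phi\bigl(-|h_k-h_l|/s_{kl}\bigr).
\]
The following is Theorem~4.1 of \citet{han2026}.

\begin{theorem}[Near-minimaxity]\label{thm:main}
Suppose that Assumptions~\ref{ass:sampling} and~\ref{ass:local} hold.
\begin{enumerate}
\item[(i)] (Lower bound.) One can choose $P_{C,h}\in\Ploc$, $h\in\R^K$, with $P_{C,0}=P^0$ and
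$\sqrt C\{U(P_{C,h})-u_0\1\}\to h$, for which
\[
 \sup_{H\subset\R^K\ \mathrm{finite}}\ \liminf_{C\to\infty}\ \inf_{\delta_C}\ \max_{h\in H}\
 \sqrt C\,\Reg(\delta_C,P_{C,h})\ \ge\ b^*Q(V).
\]
Also $\Rloc\ge b^*Q(V)$.
\item[(ii)] (Upper bound.) For each $b>0$,
\[
 \limsup_{C\to\infty}\ \sup_{P\in\Hnb_C(b)}\sqrt C\,\Reg(\deff,P)\ \le\ \MES(V)\ \le\ a^*Q(V).
\]
\item[(iii)] (Factor.) We have $b^*Q(V)\le\Rloc\le a^*Q(V)$ and
\[
 \lim_{b\to\infty}\limsup_{C\to\infty}\ \sup_{P\in\Hnb_C(b)}\sqrt C\,\Reg(\deff,P)\ \le\ \frac{a^*}{b^*}\,\Rloc,
\]
where $a^*/b^*=1.41884\ldots<1.42$ depends on neither $K$ nor $V$.
\end{enumerate}
\end{theorem}

The family in~(i) is $P^t$ with $t\approx h/\sqrt C$. We compress $h/\sqrt C$ smoothly into the cube
$[-\varepsilon,\varepsilon]^K$, so that the family is defined for all $h$ at every sample size. The Gaussian prior can then
be used without truncation.

\section{Conclusion}\label{sec:conclusion}

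The near-minimaxity of ES follows from a loss that is linear in the ranks, one integration by parts and a central limit
theorem. Proposition~\ref{prop:finite} uses only the form~\eqref{eq:linear} with $\Gamma(x)=\max_dr(d)'x$. It therefore
holds for any finite set of actions with linear payoffs, such as choosing the single best saturation. The argument
simplifies the proof of the factor $a^*/b^*$ but does not improve it, and it does not determine the exact minimax regret for
a general covariance.

\clearpage
\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Proofs}\label{app:proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:finite}.}
Count any external randomization as part of the data, which leaves $\ell_h$ unchanged, and write $r=r(\delta)$. The bounds on
$\ell_h$ and $\nabla\ell_h$ justify the exchanges of integrals and derivatives below and make the boundary terms vanish.

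(i) The density $q$ of $\theta$ satisfies $h\,q(h)=-\tau^2V\nabla q(h)$. With the data held fixed, integration by parts gives
\[
 \int h\,\ell_h\,q(h)\,dh=\tau^2\int V\nabla\ell_h\,q(h)\,dh=\tau^2\int\xi_h\,\ell_h\,q(h)\,dh.
\]
Take the inner product with $r$ and integrate over the data to get $\E[r'\theta]=\tau^2\E[r'\xi_\theta]$. Adding
$\tau^2\E[r'\theta]$ to both sides,
\[
 (1+\tau^2)\,\E[r'\theta]=\tau^2\,\E[r'(\theta+\xi_\theta)]\le\tau^2\,\E\Gamma(\theta+\xi_\theta).
\]
This proves~(i), because $\E\rho(\theta)=\E\Gamma(\theta)-\E[r'\theta]$ by~\eqref{eq:linear}.

(ii) For fixed $h$, the function $x\mapsto\E_x[r'h]$ has gradient $\E_x[(r'h)\nabla\log\ell_x]$, whose norm is at most
$RM\|h\|$. Hence, for every $x$,
\[
 \rho(h)-\rho(x)=\E_x\bigl[L(\delta,h)-L(\delta,x)\bigr]+\E_x[r'h]-\E_h[r'h]\le R(2+M\|h\|)\,\|h-x\|.
\]
Take $x$ to be a point of $H$ nearest to $h$, bound $\rho(x)$ by the maximum over $H$, and integrate against $q$. Finally,
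let $H$ increase through finite sets containing $0$ to a countable dense set. Then $\dist(\theta,H)$ is at most $\|\theta\|$
and tends to zero, so $\eta(H)\to0$ by dominated convergence. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:submodel}.}
(i) In arm $k$, the residual $\Yb-\mu_k(n,Z)$ has variance $w_k$ and conditional mean zero given $(n,Z)$. Also
$\E_k[\Yb\mid n]=m_k(n)$ and $\E_km(n)=U$. Therefore
\begin{align*}
 \E_k[\phi\mid n,Z]&=m(n)-U,\\
 \E_k[\phi\phi']&=\Cov\{m(n)\}+w_ke_ke_k'/\alpha_k^2,\\
 \E_k[\Yb\phi]&=\Cov\{m(n)\}\,e_k+w_ke_k/\alpha_k.
\end{align*}
The three claims follow from~\eqref{eq:V} and $\sum_k\alpha_k=1$.

(ii) The density $1+t'V^{-1}\phi$ is at least $1/2$ and has mean one. By the first line of the display, $P_k^t$ gives the
pair $(n,z)$ probability
\[
 p_n\bigl[1+t'V^{-1}\{m(n)-U\}\bigr]\,\gamma_k(z\mid n).
\]
The factor in front of $\gamma_k$ involves neither $k$ nor $z$, so $P^t$ has the form~\eqref{eq:model}. By~(i),
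$U_k(P^t)=u_0+t'V^{-1}\E_k[\Yb\phi]=u_0+t_k$. Since $|\sqrt{1+u}-1|\le|u|$ for $u\ge-1$, the weighted sum of squared
Hellinger distances is at most $\sum_k\alpha_k\E_k[(t'V^{-1}\phi)^2]=t'V^{-1}t$. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:clt}.}
The Cauchy--Schwarz inequality gives $\int|dF-dF'|\le2d_{\mathrm H}(F,F')$. So for bounded real $f$,
\begin{equation}\label{eq:tv}
 |\E_{P_{C,k}}f-\E_kf|\le2b\,(\alpha_kC)^{-1/2}\sup|f|.
\end{equation}
Given $\mathbf S$, the summands are independent, centred and, for large $C$, uniformly bounded. The conditional distribution
of their sum does not depend on $\mathbf S$. The normalized sum has covariance $\sum_k(C_k/C)\E_{P_{C,k}}[g_Cg_C']$, which
tends to $V$ by uniform convergence, \eqref{eq:tv} and Lemma~\ref{lem:submodel}(i). Boundedness gives the Lindeberg
condition, and the Lindeberg--Feller theorem applies. \hfill$\square$

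\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}(i).}
\emph{Step 1: the family.} Let $t_C(h)$ have coordinates $\varepsilon\tanh\{h_k/(\varepsilon\sqrt C)\}$, and put
$P_{C,h}=P^{t_C(h)}$. Then $P_{C,0}=P^0$ and $\|t_C(h)\|\le\|h\|/\sqrt C$. By Lemma~\ref{lem:submodel}(ii),
\begin{gather}
 \sqrt C\{U(P_{C,h})-u_0\1\}=\sqrt C\,t_C(h)\to h,\label{eq:welfare}\\
 P_{C,h}\in\Hnb_C(b)\quad\text{whenever }b^2\ge\|V^{-1}\|\,\|h\|^2.\label{eq:ball}
\end{gather}
The Jacobian of $t_C$ is $C^{-1/2}D_{C,h}$, where $D_{C,h}$ is diagonal with entries in $(0,1]$ and tends to the identity
for each fixed $h$.

\emph{Step 2: the score.} The distribution of $\mathbf S$ is free of $h$. Relative to their distribution under $P^0$, the
data thus have density $\ell_{C,h}=\prod_i\{1+t_C(h)'V^{-1}\phi(O_i)\}$, which meets the conditions of
Section~\ref{sec:finite} for each $C$. Its rescaled score is
\[
 \xi_{C,h}=C^{-1/2}\sum_ig_{C,h}(O_i),\qquad g_{C,h}=\frac{VD_{C,h}V^{-1}\phi}{1+t_C(h)'V^{-1}\phi}.
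\]
In each arm the denominator is the density of $P_{C,h}$ relative to $P^0$. Since $\E_k\phi=0$, the function $g_{C,h}$ has
mean zero in each arm under $P_{C,h}$. Its norm is at most $B=2\|V\|\|V^{-1}\|\sup\|\phi\|$, so
$\E_h\|\xi_{C,h}\|^2\le B^2$ for all $C$ and $h$.

For fixed $h$, $g_{C,h}\to\phi$ uniformly. By~\eqref{eq:ball} and Lemma~\ref{lem:clt}, $\xi_{C,h}\to G\sim\Normal(0,V)$ in
distribution under $P_{C,h}$. As $\Gamma$ is Lipschitz and second moments are bounded,
$\E_h\Gamma(h+\xi_{C,h})\to\E\Gamma(h+G)$. These expectations are at most $R(\|h\|+B)$, so dominated convergence gives
\begin{equation}\label{eq:limit}
 \E\Gamma(\theta+\xi_{C,\theta})\to\E\Gamma(\theta+G),
\end{equation}
with $G$ independent of $\theta$.

\emph{Step 3: the bound.} Apply both parts of Proposition~\ref{prop:finite} with $M=\|V^{-1}\|B$, so that $\eta(H)$ does not
depend on $C$. By~\eqref{eq:limit} and~\eqref{eq:gauss}, every nonempty finite $H$ satisfies
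\[
 \liminf_{C\to\infty}\ \inf_{\delta_C}\ \max_{h\in H}\ \E_hL(\delta_C,h)\ \ge\ b^*Q(V)-\eta(H).
\]
By~\eqref{eq:welfare}, $\sqrt C\,\Reg(\delta_C,P_{C,h})=\E_hL(\delta_C,\sqrt C\,t_C(h))$. For every rule this differs from
$\E_hL(\delta_C,h)$ by at most $2R\|\sqrt C\,t_C(h)-h\|$, which tends to zero. Since $\inf_H\eta(H)=0$, the display in~(i)
follows. By~\eqref{eq:ball}, each finite family $\{P_{C,h}:h\in H\}$ lies in $\Hnb_C(b)$ for all $C$ once $b$ is large.
Hence $\Rloc\ge b^*Q(V)$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}(ii)--(iii).}
(ii) It is enough to bound the regret along an arbitrary sequence $P_C\in\Hnb_C(b)$. By~\eqref{eq:tv}, the vectors
$h_C=\sqrt C\{U(P_C)-u_0\1\}$ are bounded and the group probabilities tend to their positive values under $P^0$. The group
means, being ratios of expectations of bounded functions, converge too. There are finitely many groups, so
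$\phi_{P_C}\to\phi$ uniformly. By construction $\phi_{P_C}$ has mean zero under each $P_{C,k}$.

Let $N_{knz}$ be the number of clusters in group $(k,n,z)$. Let $T_{knz}$ be $C^{-1/2}$ times the sum over these clusters of
$\Yb_i-\mu_k(n,z)$, with $\mu$ evaluated at $P_C$. When no group is empty, \eqref{eq:Ueff} and~\eqref{eq:phi} give the
identity
\[
 \sqrt C\{\Ueff-U(P_C)\}=C^{-1/2}\sum_i\phi_{P_C}(O_i)
 +\sum_{(k,n,z)}\Bigl\{\frac{\widehat p_n\gamma_k(z\mid n)}{N_{knz}/C}-\frac1{\alpha_k}\Bigr\}T_{knz}\,e_k.
\]
By Chebyshev's inequality, $\widehat p_n\to p_n$ and $N_{knz}/C\to\alpha_kp_n\gamma_k(z\mid n)>0$ in probability, with $p_n$
evaluated at $P^0$. So the probability of an empty group vanishes, and each term in braces on the right tends to zero in
probability. Also $\E T_{knz}^2\le1$, since given $\mathbf S$ the clusters contribute independent centred terms bounded by
$C^{-1/2}$. The second sum is therefore negligible, and Lemma~\ref{lem:clt} shows that
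$\sqrt C\{\Ueff-U(P_C)\}\to\Normal(0,V)$ in distribution.

ES reverses the pair $(k,l)$ only if the scaled error in the estimated contrast is at least $|h_{C,k}-h_{C,l}|$ in the
unfavourable direction. Distribution functions converge uniformly when their limit is continuous, so this event has
probability $\Phi(-|h_{C,k}-h_{C,l}|/s_{kl})+o(1)$. As $h_C$ is bounded,
\[
 \sqrt C\,\Reg(\deff,P_C)\le\sum_{k<l}|h_{C,k}-h_{C,l}|\,\Phi\bigl(-|h_{C,k}-h_{C,l}|/s_{kl}\bigr)+o(1)\le\MES(V)+o(1).
\]
By the definition of $a^*$, the term for $(k,l)$ in $\MES(V)$ never exceeds $a^*s_{kl}$. Thus $\MES(V)\le a^*Q(V)$.

(iii) The rule $\deff$ is among those in the definition of $\Rloc$. Parts~(i) and~(ii) therefore give
\[
 b^*Q(V)\le\Rloc\le\lim_{b\to\infty}\limsup_{C\to\infty}\sup_{P\in\Hnb_C(b)}\sqrt C\,\Reg(\deff,P)
 \le a^*Q(V)\le\frac{a^*}{b^*}\,\Rloc.
\]
It remains to evaluate the constants. Because $\tau^4+\tau^2=1$, we have $b^*=\tau^5/\sqrt{2\pi}=0.1197956\ldots$. The
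function $u\Phi(-u)$ is strictly log-concave on $(0,\infty)$, so its maximum is at its only stationary point,
$u\approx0.7518$, where $a^*=0.1699712\ldots$. The ratio is $1.41884\ldots$. \hfill$\square$

\end{document}
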